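\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}

\title[Homeomorphisms preserving strict differentiability]{Homeomorphisms preserving the strict differentiability of sets in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\varphi$ be a homeomorphism between open subsets of $\R^n$, $n\geq2$. Assuming that $\varphi$ and its inverse preserve strictly differentiable sets at every point, we show that $\varphi$ is locally quasiconformal. For $n\geq3$ we determine where such a map can fail to preserve epi-Lipschitz sets. The possible exceptional sets are exactly the countable unions of compact totally disconnected sets $F$ carrying lines $L(y)$ such that, for each $x\in F$, the angle between $L(y)$ and $y-x$ tends to $0$ as $y\to x$ in $F$. Such a union is covered by countably many Lipschitz curves and contains no arc, but it can be dense and contain almost all of a line. Each one is realized by an everywhere differentiable bi-Lipschitz map. In answer to questions of Booth, we also prove that a homeomorphism preserving $C^1$ curves in both directions is differentiable almost everywhere, and that the homeomorphisms preserving $k$-dimensional $C^1$ submanifolds in both directions are the same for all $2\leq k\leq n-1$.
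\end{abstract}

\maketitle

\section{Introduction}

Let $S$ be a closed subset of $\R^n$ and $x$ a boundary point of $S$. The set $S$ is \emph{epi-Lipschitzian} at $x$ in a direction $v\neq0$ if, for some $\gamma>0$,
$$S\cap B(x,\gamma)+tB(v,\gamma)\subset S\qquad\forall\,t\in\,]0,\gamma[.$$
By Rockafellar \cite{R}, such a direction exists exactly when the Clarke tangent cone $T(S,x)$ has interior points, and $S$ is then, near $x$, the epigraph of a Lipschitz function on a hyperplane. Following Jourani and Sene \cite{JS}, $S$ is \emph{strictly differentiable} at $x$ if this function is strictly differentiable at the corresponding point. In $\R^n$ the Hadamard and Fr\'echet notions agree, and \cite[Theorem 4.2]{JS} says that $S$ is strictly differentiable at $x$ exactly when $T(S,x)$ is a half-space.

Let $\varphi:\Omega\to\Omega'$ be a homeomorphism between open subsets of $\R^n$. We say that $\varphi$ \emph{preserves strictly differentiable sets at $x$} if a relatively closed set $S\subset\Omega$ is strictly differentiable at $x$ exactly when $\varphi(S)$ is strictly differentiable at $\varphi(x)$. Preservation of epi-Lipschitz sets at $x$, and of $C^1$ submanifolds of a given dimension, are defined likewise. Thus ``preserves'' always refers to both $\varphi$ and $\varphi^{-1}$. The \emph{exceptional set} of $\varphi$ is
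$$E(\varphi):=\{x\in\Omega:\ \varphi\text{ does not preserve epi-Lipschitz sets at }x\}.$$

By \cite[Proposition 3.7]{JS}, $x\notin E(\varphi)$ whenever $\varphi$ is strictly differentiable at $x$ with invertible derivative. For $C^1$ diffeomorphisms and Lipschitz domains, see also \cite{HMT}. Differentiability is not needed for preserving smooth objects. Le Roux and Wolff \cite{LW} found a non-differentiable homeomorphism of a surface that preserves smooth curves. Booth \cite{B} characterized the homeomorphisms preserving $C^1$ curves by their action on sequences of tangent lines. She asked whether they can be non-differentiable on a set of positive measure (the second half of \cite[Question 1.5]{B}). She also asked how the characterization depends on the dimension of the submanifolds, and whether the resulting groups are nested \cite[Question 1.4]{B}.

Our aim is to find out how far the hypothesis on $\varphi$ in \cite[Proposition 3.7]{JS} can be lowered. We keep only what is indispensable for using $\varphi$ as a chart for strictly differentiable sets, namely that it preserves them at every point. We prove that for $n\geq2$ this already makes $\varphi$ locally quasiconformal (Theorem \ref{qc}). For $n\geq3$ it forces $\varphi$ to act linearly on tangent spaces (Theorem \ref{linear}).

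The conclusion of \cite[Proposition 3.7]{JS} may nevertheless fail, and our main result (Theorem \ref{main}) says exactly where. For $n\geq3$, the sets $E(\varphi)$ are precisely the countable unions of compact totally disconnected sets that are \emph{aligned} in the sense of Definition \ref{aligned}. In particular they have Hausdorff dimension at most one, however large $n$ is, and they can have positive length. Corollaries \ref{ae} and \ref{groups} answer the above questions of Booth. We do not describe the exceptional sets in the plane, and we do not treat infinite dimensional spaces.

The plan is the following. Section 2 collects the tools. Sections 3 and 4 study $\varphi$ at a single point. Section 5 gives the necessary conditions on $E(\varphi)$, and Section 6 constructs the examples showing that they are sufficient.

\section{Tools of tangential and quasiconformal analysis}

Throughout, $n\geq2$ and $\varphi:\Omega\to\Omega'$ is a homeomorphism between open subsets of the Euclidean space $\R^n$. We write $B(x,r)$ for a closed ball, $\Sp$ for the unit sphere, and $\dir h:=h/|h|$. The angle between the \emph{lines} spanned by $a$ and $b$ is $\angle(a,b)\in[0,\pi/2]$. We say that $p_j\to x$ \emph{along} $\ell\in\Sp$ if $p_j\neq x$, $p_j\to x$ and $\dir(p_j-x)\to\ell$. For $e\in\Sp$ and $a>0$ we put
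$$K_a(e):=\{z:\ |z-\langle z,e\rangle e|\leq a\langle z,e\rangle\}.$$
By definition, $S$ is epi-Lipschitzian at $x$ in the direction $v\in\Sp$ if and only if
\begin{equation}\label{epi}
\text{there are no }p_j\in S,\ q_j\notin S\text{ tending to }x\text{ with }\dir(q_j-p_j)\to v.
\end{equation}

For $x\in Z\subset\R^n$, let $\Theta(Z,x)$ be the linear span of all limits of $\dir(q_j-p_j)$, where $p_j\neq q_j$ tend to $x$ in $Z$. This is the linear hull of the paratingent cone. For a $C^1$ submanifold it is the tangent space. The next lemma is classical; see \cite{BG} for the history of its first part.

\begin{lemma}\label{graphs}
Let $1\leq k\leq n-1$ and $\dim\Theta(Z,x)\leq k$.
\begin{itemize}
\item[$1)$] If $Z$ is a topological $k$-manifold, then near $x$ it is the graph of a Lipschitz map over a $k$-dimensional subspace, strictly differentiable at the point corresponding to $x$. If $\dim\Theta(Z,y)\leq k$ for all $y\in Z$, then $Z$ is a $C^1$ submanifold.
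\item[$2)$] If $Z$ is compact and $x$ is its only accumulation point, then near $x$ it is contained in the graph of a $C^1$ map over a $k$-dimensional subspace.
\end{itemize}
\end{lemma}

\begin{proof}
Take $x=0$ and a $k$-dimensional subspace $T\supset\Theta(Z,0)$. Near $0$, the set $Z$ is the graph of a Lipschitz map $g$ from a subset of $T$ into $T^\perp$, and $|g(a)-g(b)|=o(|a-b|)$ as $a,b\to0$. In case $2)$, apply Whitney's extension theorem \cite{W} to $g$ with zero derivative.

In case $1)$, the domain of $g$ is a neighbourhood of $0$, by invariance of domain. At nearby points $y$ the space $\Theta(Z,y)$ projects onto $T$. If its dimension is at most $k$, it is the graph of a linear map, which is then the strict derivative of $g$. A map that is strictly differentiable at every point is $C^1$.
\end{proof}

We shall use the metric definition of quasiconformality, the removability of points, and two standard properties of quasiconformal maps, in the following form.

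\begin{theorem}[{\cite[\S\S17, 32, 34]{V}, \cite[Chapter 11]{H}}]\label{metric}
Let $U\subset\Omega$ be an open ball centred at $x$. Suppose that
$$H(p):=\limsup_{t\to0^+}\frac{\max_{|h|=t}|\varphi(p+h)-\varphi(p)|}{\min_{|h|=t}|\varphi(p+h)-\varphi(p)|}$$
is bounded on $U\setminus\{x\}$. Then $\varphi$ is quasiconformal on $U$ and differentiable almost everywhere in $U$. Moreover, there is a homeomorphism $\omega$ of $[0,\infty[$ such that, for all $a,b,c$ near $x$ with $a\neq c$,
\begin{equation}\label{qs}
|\varphi(a)-\varphi(b)|\leq\omega\Big(\frac{|a-b|}{|a-c|}\Big)\,|\varphi(a)-\varphi(c)|.
\end{equation}
\end{theorem}

\section{Automatic quasiconformality}

Let $1\leq k\leq n-1$. We say that $\varphi$ satisfies $(\mathrm P_k)$ at $x$ if, for every compact $Z\subset\Omega$ whose only accumulation point is $x$,
$$\dim\Theta(Z,x)\leq k\iff\dim\Theta(\varphi(Z),\varphi(x))\leq k.$$
If $\varphi$ preserves strictly differentiable sets at $x$, it satisfies $(\mathrm P_{n-1})$ at $x$. To see this, apply the hypothesis to the epigraph of the function given by Lemma \ref{graphs}, $2)$. Similarly, if $\varphi$ preserves $k$-dimensional $C^1$ submanifolds, it satisfies $(\mathrm P_k)$ at every point. Compact submanifolds suffice here, since a small piece of a $C^1$ graph lies in a small $C^1$ sphere.

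Suppose that $x=\varphi(x)=0$. A \emph{test sequence} is a sequence of pairs $(p_j,q_j)$ of nonzero points tending to $0$, such that the directions of $p_j$, $q_j$, $q_j-p_j$ converge, as do those of $\varphi(p_j)$, $\varphi(q_j)$, $\varphi(q_j)-\varphi(p_j)$. We allow \emph{degenerate} test sequences, in which $p_j=q_j$ for all $j$ and the differences are omitted. The \emph{type} of a test sequence is the pair $(T,T')$, where $T$ is the span of the first group of limits and $T'$ is the span of the second. By compactness, every line occurs as $T$ for some degenerate test sequence, and every line occurs as $T'$. For $k=1$, the next lemma plays the role of the conditions on sequences in \cite[Theorem 1.1]{B}.

\begin{lemma}\label{dim}
Assume $(\mathrm P_k)$ at $0$, and let $(T_i,T_i')$ be finitely many types. If one of the numbers $d=\dim\sum T_i$ and $d'=\dim\sum T_i'$ is at most $k$, then $d=d'$.
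\end{lemma}

\begin{proof}
Select pairs from the given test sequences in cyclic order. Do it so sparsely that the points of the $j$-th pair are $j$ times smaller in norm than all earlier points, and likewise for their images. Let $Z$ consist of $0$ and the selected points. A chord joining two different pairs is asymptotically parallel to its larger endpoint. Hence $\Theta(Z,0)=\sum T_i$ and $\Theta(\varphi(Z),0)=\sum T_i'$. So $d\leq k$ if and only if $d'\leq k$, for every finite family of types.

Suppose that $d\leq k$ and $d'>d$. Since $k+1\leq n$, we can add $k-d$ degenerate test sequences so that the second sum has dimension at least $k+1$. The first sum still has dimension at most $k$, a contradiction. The lemma follows by symmetry.
\end{proof}

Kovalev \cite{K} proved that a nonconstant map turning every chord by at most a fixed acute angle is quasiconformal. The next proof is in the same spirit, but only nearly radial chords are under control.

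\begin{theorem}\label{qc}
Let $n\geq2$. If $\varphi$ satisfies $(\mathrm P_k)$ at $x$ for some $1\leq k\leq n-1$, then $\varphi$ is quasiconformal in a neighbourhood of $x$, and \eqref{qs} holds near $x$.
\end{theorem}

\begin{proof}
Take $x=\varphi(x)=0$. For every $\theta>0$ there is $\kappa\in\,]0,1]$ such that
\begin{multline}\label{radial}
0<|a|<\kappa,\quad 0<|b-a|<\kappa|a|,\quad\angle(b-a,a)<\kappa\\
\Longrightarrow\quad\angle(\varphi(b)-\varphi(a),\varphi(a))<\theta.
\end{multline}
Otherwise there would be a type with $\dim T=1$ and $\dim T'\geq2$, contrary to Lemma \ref{dim}. Take $\kappa$ for $\theta=\pi/8$, and put $\delta=\kappa/2$ and $\varepsilon=\delta^2/40$. Let $\kappa'$ be the constant in \eqref{radial} for $\varphi^{-1}$ and $\theta=\varepsilon/2$. Put $\eta=\kappa'/2$ and $M=1+1/\eta$.

Fix $p\neq0$ with $|p|<\kappa$ and $|\varphi(p)|<\kappa'$. By Theorem \ref{metric}, it suffices to show that $H(p)\leq M^2$. Let $e=\dir p$ and $e'=\pm\dir\varphi(p)$. For a suitable sign, and all $a,b$ in a small ball $O$ around $p$,
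\begin{align}
b-a\in K_\delta(e)&\ \Longrightarrow\ \varphi(b)-\varphi(a)\in K_1(e'),\label{c1}\\
\varphi(b)-\varphi(a)\in K_\eta(e')&\ \Longrightarrow\ b-a\in K_\varepsilon(e).\label{c2}
\end{align}
Indeed, \eqref{radial} gives both conclusions up to sign. The pairs $(a,b)\in O\times O$ with $b-a\in K_\delta(e)\setminus\{0\}$ form a convex set. So the sign in \eqref{c1} is constant, and we absorb it in $e'$. A negative sign in \eqref{c2} would then contradict \eqref{c1}.

Now translate $p$ and $\varphi(p)$ to the origin. Write $z_1=\langle z,e\rangle$. For small $s>0$ put $\gamma(\pm s)=\varphi^{-1}(\pm se')$ and
$$d(s)=\gamma(s)_1-\gamma(-s)_1,\qquad J_a(s)=\big(\gamma(-s)+K_a(e)\big)\cap\big(\gamma(s)-K_a(e)\big).$$
By \eqref{c2}, both $\gamma(s)$ and $-\gamma(-s)$ lie in $K_\varepsilon(e)$. The set $(-se'+K_1(e'))\cap(se'-K_1(e'))$ is contained in $B(0,s)$, and $Mse'\pm y\in K_\eta(e')$ whenever $|y|\leq s$. Hence \eqref{c1} and \eqref{c2} give
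\begin{equation}\label{i1}
J_\delta(s)\subset\varphi^{-1}(B(0,s))\subset J_\varepsilon(Ms).
\end{equation}
We claim that, with $d=d(s)$,
\begin{equation}\label{i2}
J_\varepsilon(s)\subset B(0,2d)\subset J_\delta(Ms).
\end{equation}
A point $z\in J_\varepsilon(s)$ satisfies $|z_1|\leq d$ and $|z-z_1e|\leq2\varepsilon d$, which gives the first inclusion.

For the second, let $m$ be the midpoint of $\gamma(-s)$ and $\gamma(s)$, and let $u\perp e$ be a unit vector. The two points $m\pm\frac{\delta d}{4}u$ lie in $J_\delta(s)$. By \eqref{i1} they lie in $\gamma(Ms)-K_\varepsilon(e)$, so that
$$\delta d/4\leq\varepsilon\,(\gamma(Ms)_1-m_1).$$
Since $|m_1|\leq d/2$, the number $g=\gamma(Ms)_1$ is at least $8d/\delta$. Therefore $\varepsilon g+2d\leq\delta(g-2d)$, which shows that $B(0,2d)\subset\gamma(Ms)-K_\delta(e)$. In the same way $B(0,2d)\subset\gamma(-Ms)+K_\delta(e)$. This proves \eqref{i2}.

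Combining \eqref{i1} and \eqref{i2}, we get for all small $s$
$$\varphi^{-1}(B(0,s))\subset B(0,2d(Ms))\subset\varphi^{-1}(B(0,M^2s)).$$
Thus $|\varphi(a)|\leq M^2|\varphi(b)|$ whenever $|a|=|b|$ is small, as required.
\end{proof}

\begin{corollary}\label{ae}
Let $n\geq2$. Suppose that $\varphi$ preserves strictly differentiable sets at every point, or that it preserves the compact $C^1$ submanifolds of some dimension $1\leq k\leq n-1$. Then $\varphi$ is locally quasiconformal and differentiable almost everywhere.
\end{corollary}

The statement is local, so it holds on manifolds. The case $k=1$ gives a negative answer to the second half of \cite[Question 1.5]{B}.

\section{Preservation of strict differentiability at a point}

We begin with an example of the kind found in \cite{LW}. Let $n\geq3$, and let $\sigma$ be an odd diffeomorphism of $\Sp$ which sends some great circle to a curve that is not a great circle. Put $\varphi(z)=|z|\,\sigma(\dir z)$ and $\varphi(0)=0$. Away from $0$, the derivative $D\varphi$ is continuous, invertible, even and homogeneous of degree $0$. So $\varphi$ sends regular $C^1$ parametrized curves to regular $C^1$ parametrized curves, and the same is true of $\varphi^{-1}$. However, $\varphi$ sends some plane to a cone that is not a $C^1$ surface. The next theorem shows that this nonlinear behaviour is peculiar to curves.

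\begin{theorem}\label{linear}
Let $n\geq3$, $2\leq k\leq n-1$ and $x\in\Omega$. The following assertions are equivalent:
\begin{itemize}
\item[$1)$] $\varphi$ preserves strictly differentiable sets at $x$;
\item[$2)$] $\varphi$ satisfies $(\mathrm P_k)$ at $x$;
\item[$3)$] there is an invertible linear map $A$ such that $\Theta(\varphi(Z),\varphi(x))=A\,\Theta(Z,x)$ whenever $x\in Z\subset\Omega$.
\end{itemize}
In this case $A$ can be chosen with $\|A\|=1$ and with the following two properties. First,
\begin{equation}\label{first}
\dir(\varphi(p)-\varphi(x))-\dir A(p-x)\to0\quad\text{as }p\to x.
\end{equation}
Second, if $p_j\to x$ along $\ell$, $q_j\to x$, $\dir(q_j-p_j)\to w$ and $\dir(\varphi(q_j)-\varphi(p_j))\to v$, then
\begin{equation}\label{second}
\spn(\ell,A^{-1}v)=\spn(\ell,w).
\end{equation}
\end{theorem}

\begin{proof}
Take $x=\varphi(x)=0$. Clearly $3)$ implies $2)$, and we have seen that $1)$ implies $2)$ with $k=n-1$. It remains to prove $2)\Rightarrow3)$ and $3)\Rightarrow1)$.

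$2)\Rightarrow3)$: Lemma \ref{dim}, applied to two degenerate test sequences, shows that the degenerate types form the graph of a bijection of the set of lines through $0$. Applied to three, it shows that this bijection and its inverse preserve coplanarity, because $k\geq2$. By the fundamental theorem of real projective geometry, the bijection is induced by an invertible linear map $A$, and we take $\|A\|=1$. By compactness, $\angle(\varphi(p),Ap)\to0$ as $p\to0$. Punctured balls are connected, so \eqref{first} holds after replacing $A$ by $-A$ if necessary.

Let $(T,T')$ be a type with $\dim T\leq2$. Adding a degenerate test sequence along a line of $T$ does not enlarge $T$. By Lemma \ref{dim} it does not enlarge $T'$ either. Thus $AT\subset T'$, and $T'=AT$ since the dimensions agree.

Now let $p_j,q_j$ be as in \eqref{second}. After passing to a subsequence, one of two cases occurs. If $|q_j|=o(|p_j|)$, then $|\varphi(q_j)|=o(|\varphi(p_j)|)$ by \eqref{qs}, so $v$ is parallel to $A\ell$. Otherwise $|p_j|$ and $|q_j-p_j|$ are $O(|q_j|)$, and every limit of $\dir q_j$ lies in $\spn(\ell,w)$. A further subsequence is then a test sequence with $T=\spn(\ell,w)$. In both cases $A^{-1}v\in\spn(\ell,w)$. The same argument for $\varphi^{-1}$ gives $w\in\spn(\ell,A^{-1}v)$, which proves \eqref{second}.

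Let $0\in Z$. Each chord of $Z$ has a nonzero endpoint, which we take as $p_j$. The limits $\ell$ and $w$ then belong to $\Theta(Z,0)$, so \eqref{second} gives $\Theta(\varphi(Z),0)\subset A\,\Theta(Z,0)$. The reverse inclusion follows by symmetry.

$3)\Rightarrow1)$: Let $S$ be strictly differentiable at $0$. Near $0$, its boundary is a topological $(n-1)$-manifold whose space $\Theta$ at $0$ is a hyperplane. The same is therefore true of the boundary of $\varphi(S)$. By Lemma \ref{graphs}, this boundary is locally the graph of a Lipschitz function that is strictly differentiable at $0$. In a small cylinder, each side of the graph lies either in $\varphi(S)$ or in its complement. Both cases occur, because $0$ is a limit of interior points and of exterior points. So $\varphi(S)$ is strictly differentiable at $0$. The argument for $\varphi^{-1}$ is the same.
\end{proof}

Together with Lemma \ref{graphs}, this gives the following result.

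\begin{corollary}\label{groups}
Let $n\geq3$ and $2\leq k\leq n-1$. Then $\varphi$ preserves the compact $k$-dimensional $C^1$ submanifolds if and only if it preserves strictly differentiable sets at every point. In that case it preserves all $C^1$ submanifolds, of every dimension.
\end{corollary}

In the notation of \cite{B}, on an $n$-manifold with $n\geq3$ we obtain
$$\mathrm{Homeo}_1^{n-1}=\dots=\mathrm{Homeo}_1^{2}\subset\mathrm{Homeo}_1^{1}.$$
The example above shows that the inclusion is strict for $\R^n$. This answers \cite[Question 1.4]{B}.

\section{The structure of the exceptional set}

\begin{definition}\label{aligned}
A set $F\subset\R^n$ is \emph{aligned} if one can assign to each $y\in F$ a line $L(y)$ through the origin so that, for every $x\in F$,
$$\angle(L(y),y-x)\to0\quad\text{as }y\to x\text{ in }F\setminus\{x\}.$$
\end{definition}

The line is taken at the moving point $y$. Neither continuity of $L$ nor uniformity in $x$ is required. Subsets of aligned sets are aligned. A $C^1$ curve is aligned, with its tangent lines.

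\begin{lemma}\label{rect}
An aligned set $F$ is a countable union of sets $G$, each having a vector $e\in\Sp$ with $\angle(y-x,e)\leq\pi/4$ for all distinct $x,y\in G$. In particular, $F$ is covered by countably many Lipschitz curves.
\end{lemma}

\begin{proof}
For $m\geq1$ and $e$ in a countable dense subset of $\Sp$, consider the points $x\in F$ such that $\angle(L(x),e)<\pi/8$ and $\angle(L(y),y-x)<\pi/8$ for all $y\in F$ with $0<|y-x|<1/m$. These sets cover $F$. Split each of them into countably many pieces of diameter less than $1/m$. Each piece has the stated property, so it lies in a Lipschitz graph over $\R e$.
\end{proof}

\emph{In the rest of this section, $n\geq3$ and $\varphi$ preserves strictly differentiable sets at every point of $\Omega$.} We denote by $A_x$ the map given by Theorem \ref{linear} at $x$. For an invertible linear map $B$, and for $t>0$ with $B(p,t)\subset\Omega$, define maps of $\Sp$ into itself by
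$$[B](w):=\dir Bw,\qquad\sigma_{p,t}(w):=\dir\big(\varphi(p+tw)-\varphi(p)\big).$$
We use the uniform distance between such maps. Then $\sigma_{p,t}$ depends continuously on $(p,t)$. By \eqref{qs},
$$|\sigma_{p,t}(w)-\sigma_{p,t}(w')|\leq2\,\omega(|w-w'|)$$
for $(p,t)$ near $(x,0)$, so these maps form a relatively compact family.

Let $\Sigma(x)$ be the set of limits of $\sigma_{p_j,t_j}$ with $p_j\to x$ and $t_j\to0^+$. Let $\Sigma(x,\ell)$ be the set of those obtained with $p_j\to x$ along $\ell$. We record three facts.
\begin{itemize}
\item[(a)] $\Sigma(x)=\bigcup_\ell\Sigma(x,\ell)$, and $[A_x]\in\Sigma(x,\ell)$ for every $\ell$.
\item[(b)] If $y_j\to x$ and $\tau_j\in\Sigma(y_j)$, then a subsequence of $(\tau_j)$ converges to an element of $\Sigma(x)$. If $y_j\to x$ along $\ell$, every such limit lies in $\Sigma(x,\ell)$.
\item[(c)] If $y_j\to x$ and $A_{y_j}\to B$, then $B$ is invertible.
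\end{itemize}
For (a), note that $\sigma_{x,t}\to[A_x]$ by \eqref{first}, and that a base point equal to $x$ may be moved slightly in any direction. Fact (b) is a diagonal argument. For (c), note that $\|B\|=1$. Suppose that $Bw=0\neq Bw'$ with $w\in\Sp$. Then for every $s>0$ the values of $[A_{y_j}]$ at $\dir(w\pm sw')$ tend to $\pm\dir Bw'$, contrary to equicontinuity.

\begin{lemma}\label{sing}
A point $x$ belongs to $E(\varphi)$ if and only if $\Sigma(x)\neq\{[A_x]\}$.
\end{lemma}

\begin{proof}
After affine changes of variables, $x=\varphi(x)=0$ and $A_x=I$. If $\Sigma(0)=\{[I]\}$, then $\sigma_{p,t}\to[I]$ as $(p,t)\to(0,0)$. Chords tending to $0$ then have the same limiting directions as their images, and $0\notin E(\varphi)$ by \eqref{epi}.

Conversely, let $\tau=\lim\sigma_{p_j,t_j}\neq[I]$, where $p_j\to0$ along $\ell$. Choose $w\in\Sp\setminus\{\pm\ell\}$ with $\tau(w)\neq w$. If $|p_j|=o(t_j)$ along a subsequence, then \eqref{qs} and \eqref{first} give $\tau(w)=w$. Hence $t_j\leq R|p_j|$ for some $R$. Choose $a>0$ so small that the cone $C=K_a(w)$ satisfies
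\begin{equation}\label{cone}
\tau(C\cap\Sp)\cap C=\emptyset,\qquad\big(\ell+(C\cap B(0,R))\big)\cap C=\emptyset,\qquad-\ell\notin C.
\end{equation}
Passing to a subsequence, we may assume that $|p_j|$ decreases, that $|p_{j+1}|=o(|p_j|)$, and that $\dist(0,p_j+C)\geq c|p_j|$ for some $c>0$. The closed set
$$S:=C\cup\bigcup_j(p_j+C)$$
satisfies $S+C\subset S$, so it is epi-Lipschitzian at $0$. Suppose that $\varphi(S\cap\Omega)$ is epi-Lipschitzian at $0$ in a direction $u\in\Sp$. There is then $s_0>0$ such that the curves $s\mapsto\varphi^{-1}(su)$ and, for large $j$, $s\mapsto\varphi^{-1}(\varphi(p_j)+su)$ stay in $S$ for $0\leq s\leq s_0$.

For large $j$, the first curve contains a point $z_j$ with $|z_j|^2=|p_j||p_{j+1}|$. This point is too close to $0$ to lie in $p_i+C$ with $i\leq j$. So $\dist(z_j,C)\leq|p_{j+1}|=o(|z_j|)$. Since $\dir z_j\to u$ by \eqref{first}, we get $u\in C$.

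For large $j$, the compact set $D_j=p_j+(C\cap B(0,t_j))$ is disjoint from the closed set $C\cup\bigcup_{i\neq j}(p_i+C)$. To see this, divide by $|p_j|$. The cones with $i<j$ go to infinity, those with $i>j$ approach $C$, and the second condition in \eqref{cone} applies. The curve starting at $p_j$ must leave $B(p_j,t_j)$, because its endpoint tends to $\varphi^{-1}(s_0u)\neq0$. By connectedness, it stays in $D_j$ until it first meets the boundary of this ball. Thus $\sigma_{p_j,t_j}(w_j)=u$ for some $w_j\in C\cap\Sp$. In the limit $u\in\tau(C\cap\Sp)$, which contradicts \eqref{cone}. Hence $0\in E(\varphi)$.
\end{proof}

The key observation is that the line $\R\ell$ can be recovered from two distinct elements of $\Sigma(x,\ell)$, one of which is linear. For an invertible $B$, a continuous $\tau:\Sp\to\Sp$ and $u\in\Sp$, put
$$\Phi(B,\tau,u):=\max_{w\in\Sp}\,\big|w\wedge B^{-1}\tau(w)\wedge u\big|,$$
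where $|a\wedge b\wedge c|$ is the volume spanned by three vectors. The function $\Phi$ is jointly continuous.

\begin{lemma}\label{axis}
Let $\tau$ and $[B]$ be distinct elements of $\Sigma(x,\ell)$. Then $\Phi(B,\tau,u)=0$ if and only if $u=\pm\ell$.
\end{lemma}

\begin{proof}
Take $x=0$ and write $A=A_x$. We first show that every $\tau'\in\Sigma(0,\ell)$ satisfies
\begin{equation}\label{pos}
\langle A^{-1}\tau'(w),w\rangle>0\qquad\text{for }w\in\Sp,\ w\perp\ell.
\end{equation}
By \eqref{second}, this product is never zero. Suppose that it is negative, and let $\tau'=\lim\sigma_{p_j,t_j}$ with $p_j\to0$ along $\ell$. Choose unit vectors $w_j\perp p_j$ tending to $w$. For large $j$, the continuous function
$$s\mapsto\langle A^{-1}\sigma_{sp_j,t_j}(w_j),w_j\rangle$$
is positive at $s=0$ and negative at $s=1$. So it vanishes at some $s_j\in\,]0,1[$. A limit of $\sigma_{s_jp_j,t_j}$ is then an element of $\Sigma(0,\ell)$ for which the product is zero. This contradiction proves \eqref{pos}.

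By \eqref{second} applied to $[B]$, the maps $A$ and $B$ have the same image on each plane containing $\R\ell$. Applying \eqref{second} to $\tau$, we get $B^{-1}\tau(w)\in\spn(w,\ell)$ for $w\neq\pm\ell$. Hence $\Phi(B,\tau,\pm\ell)=0$.

Suppose that $\Phi(B,\tau,u)=0$ with $u\neq\pm\ell$. For $w\in\Sp$ outside $\spn(\ell,u)$,
$$B^{-1}\tau(w)\in\spn(w,\ell)\cap\spn(w,u)=\R w.$$
Such $w$ are dense in $\Sp$, since $n\geq3$. By continuity and connectedness, $\tau=[B]$ or $\tau=-[B]$. The first case is excluded by hypothesis and the second by \eqref{pos}.
\end{proof}

\begin{theorem}\label{nec}
Let $n\geq3$ and let $\varphi$ preserve strictly differentiable sets at every point. Then $E(\varphi)$ is a countable union of compact, totally disconnected, aligned sets.
\end{theorem}

\begin{proof}
For $\varepsilon>0$ let $F_\varepsilon=\{x\in\Omega:\diam\Sigma(x)\geq\varepsilon\}$. This set is closed in $\Omega$ by (b), and $E(\varphi)=\bigcup_mF_{1/m}$ by Lemma \ref{sing}. Fix $\varepsilon$.

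\emph{Step 1: $F_\varepsilon$ is aligned.} For $y\in F_\varepsilon$, choose $\tau_y\in\Sigma(y)$ with $\|\tau_y-[A_y]\|\geq\varepsilon/2$. Let $u_y$ minimize $\Phi(A_y,\tau_y,\cdot)$ on $\Sp$, and put $L(y)=\R u_y$.

Let $y_j\to x$ in $F_\varepsilon\setminus\{x\}$. Every subsequence has a further subsequence such that $y_j\to x$ along some $\ell$, $A_{y_j}\to B$, $\tau_{y_j}\to\tau$ and $u_{y_j}\to u$. By (b) and (c), $\tau$ and $[B]$ are distinct elements of $\Sigma(x,\ell)$. The vector $u$ minimizes $\Phi(B,\tau,\cdot)$, so $u=\pm\ell$ by Lemma \ref{axis}. Thus $\angle(L(y_j),y_j-x)\to0$. In particular $F_\varepsilon$ has empty interior, by Lemma \ref{rect}.

\emph{Step 2: a countable decomposition.} Let $y\in\Omega$. There are positive rationals $a,r$ such that, whenever
\begin{equation}\label{window}
0<|p-y|<r,\qquad0<t<r,\qquad\|\sigma_{p,t}-[A_y]\|\geq\varepsilon/4,
\end{equation}
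we have
\begin{gather}
\Phi\big(A_y,\sigma_{p,t},\dir(p-y)\big)<a,\label{small}\\
\Phi(A_y,\sigma_{p,t},u)>2a\quad\text{for all }u\in\Sp\text{ with }\angle(u,p-y)\geq\pi/4.\label{large}
\end{gather}
Indeed, let $(p,t)\to(y,0)$ subject to \eqref{window}. By compactness, (a) and Lemma \ref{axis}, the left side of \eqref{small} tends to $0$, while that of \eqref{large} stays bounded away from $0$, uniformly in $u$.

Split $\Omega$ into countably many sets $G$ with compact closure in $\Omega$, such that $a$ and $r$ are constant on $G$, $\diam G<r/2$, and
$$\|A_y^{-1}-A_{y'}^{-1}\|<a,\qquad\|[A_y]-[A_{y'}]\|<\varepsilon/8\qquad\forall\,y,y'\in G.$$
The sets $F=\overline G\cap F_\varepsilon$ are compact and aligned, and they cover $F_\varepsilon$.

\emph{Step 3: each $F$ is totally disconnected.} Fix $y_1\in G$, and let $y_0\in F$. Consider the open set $P$ of points $p$ such that $|p-y_0|<r/2$ and $\|\sigma_{p,t}-[A_{y_1}]\|>3\varepsilon/8$ for some $t\in\,]0,r[$. Since $\diam\Sigma(y_0)\geq\varepsilon$, the point $y_0$ lies in the closure of $P$. Since $F$ has empty interior, it also lies in the closure of $P\setminus F$.

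Let $p\in P\setminus F$, with a corresponding $t$. For $y,y'\in G\setminus\{p\}$, condition \eqref{window} holds at both points. By \eqref{small} at $y'$,
$$\Phi\big(A_y,\sigma_{p,t},\dir(p-y')\big)<a+\|A_y^{-1}-A_{y'}^{-1}\|<2a.$$
Then \eqref{large} at $y$ gives $\angle(y-p,y'-p)<\pi/4$. By continuity, this angle is at most $\pi/4$ for all $y,y'\in F$.

Now let $\Gamma\subset F$ be connected, and take $y_0\in\Gamma$. On $\Gamma\times\Gamma$, the angle between the \emph{vectors} $y-p$ and $y'-p$ is continuous, vanishes on the diagonal, and avoids $]\pi/4,3\pi/4[$. So it is at most $\pi/4$. Letting $p\to y_0$, we see that every triangle with distinct vertices $y_0,y,y'$ in $\Gamma$ has angle at most $\pi/4$ at $y_0$. But $y_0\in\Gamma$ is arbitrary, and the angles of a triangle, degenerate or not, add up to $\pi$. Hence $\Gamma$ has fewer than three points, and is therefore a single point.
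\end{proof}

\section{Homeomorphisms with a prescribed exceptional set}

Let $\G$ be the class of everywhere differentiable bi-Lipschitz homeomorphisms $\psi$ of $\R^n$ with the following property:
\begin{equation}\label{class}
z_j\to x\text{ along }\ell,\quad D\psi(z_j)\to B\quad\Longrightarrow\quad\big(D\psi(x)^{-1}B-I\big)(\R^n)\subset\R\ell.
\end{equation}

\begin{lemma}\label{G}
Let $n\geq3$.
\begin{itemize}
\item[$1)$] $\G$ is a group. If $\psi_m\in\G$, $\psi$ is a differentiable bi-Lipschitz homeomorphism of $\R^n$, and $D\psi_m\to D\psi$ uniformly, then $\psi\in\G$.
\item[$2)$] Every $\psi\in\G$ maps aligned sets to aligned sets.
\item[$3)$] Every $\psi\in\G$ preserves strictly differentiable sets at every point.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N_\ell$ be the group of invertible linear maps $Q$ with $(Q-I)(\R^n)\subset\R\ell$. It is closed in the linear group, and $AN_\ell A^{-1}=N_{\dir A\ell}$. If $z_j\to x$ along $\ell$ and $A=D\psi(x)$, then $\psi(z_j)\to\psi(x)$ along $\dir A\ell$. The chain rule now shows that $\G$ is stable under composition and inversion. For the assertion on limits, pass to a subsequence along which $D\psi_m(z_j)$ converges for every $m$, and use the closedness of $N_\ell$. This proves $1)$.

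For $2)$, assign to $\psi(y)$ the line $D\psi(y)L(y)$. If $y_j\to x$ along $\ell$ in the aligned set, then $L(y_j)\to\R\ell$. By \eqref{class}, $D\psi(y_j)L(y_j)\to\R A\ell$, as required.

For $3)$, take $x=0\in Z$ and put $T=\Theta(Z,0)$. Let $p_j\neq q_j$ tend to $0$ in $Z$, and put $w_j=\dir(q_j-p_j)$ and $m_j=\max(|p_j|,|q_j|)$. The vector
$$v_j=\big(\psi(q_j)-\psi(p_j)\big)/|q_j-p_j|$$
is the mean of $D\psi(z)w_j$ over the segment $[p_j,q_j]$. On this segment $\dist(z,T)=o(m_j)$. Fix $\theta\in\,]0,1/2[$. By \eqref{class} and compactness, $\dist(D\psi(z)w_j,AT)\to0$ uniformly on the part of the segment where $|z|\geq\theta m_j$. The remaining part has relative length at most $2\theta/(1-\theta)$, and $D\psi$ is bounded. Hence $\dist(v_j,AT)\to0$. Since $|v_j|$ is bounded below, $\Theta(\psi(Z),\psi(0))\subset AT$. Using $\psi^{-1}$ we get equality, and Theorem \ref{linear} applies.
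\end{proof}

\begin{lemma}\label{block}
Let $F\subset\R^n$ be compact, totally disconnected and aligned, and let $0<\varepsilon<1$. There is $\rho\in\G$ such that
\begin{itemize}
\item[$1)$] $|\rho(z)-z|\leq\varepsilon$ and $\|D\rho(z)-I\|\leq\varepsilon$ for all $z$;
\item[$2)$] $\rho$ is $C^1$ outside $F$, and $D\rho=I$ on $F$;
\item[$3)$] each point of $F$ is a limit of points $z$ with $\|D\rho(z)-I\|=\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $F\neq\emptyset$. We claim that, for a dense set of $y\in F$, there is a unit vector $u\in L(y)$ such that
\begin{equation}\label{gap}
\dist(y+su,F)\geq s/2\quad\text{for all small }s>0.
\end{equation}
The set $F$ has a base of relatively open compact sets. By Baire's theorem and Lemma \ref{rect}, each nonempty relatively open subset of $F$ therefore contains a nonempty relatively open compact set $V$ whose chords make an angle at most $\pi/4$ with some line $\R e$. Let $y$ maximize $\langle\cdot,e\rangle$ on $V$. Then $V\subset y-K_1(e)$, and \eqref{gap} holds for a unit vector $u\in L(y)$ with $\langle u,e\rangle\geq0$. This proves the claim.

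List a countable dense set of such points as $(y_i)_{i\geq1}$, repeating each one infinitely often, with the corresponding vectors $u_i$. Choose $s_i\in\,]0,1]$ satisfying \eqref{gap} and $s_{i+1}\leq s_i/6$. Put
$$c_i=y_i+s_iu_i,\qquad r_i=s_i/(4i),\qquad B_i=B(c_i,r_i).$$
On $B_i$ we have $s_i/4\leq\dist(\cdot,F)\leq5s_i/4$. So these balls are disjoint, miss $F$, and are locally finite outside $F$. Fix a smooth function $\beta$ with support in the open unit ball and $\max|\nabla\beta|=1$, and define
$$\rho(z):=z+\varepsilon\sum_ir_i\,\beta\Big(\frac{z-c_i}{r_i}\Big)u_i.$$
On $B_i$ we have $|\rho(z)-z|\leq\varepsilon r_i\leq\dist(z,F)/i$. Hence $\rho$ is differentiable at the points of $F$, with derivative $I$. Properties $1)$, $2)$ and $3)$ follow, and $\rho$ is a bi-Lipschitz homeomorphism because $\varepsilon<1$.

It remains to check \eqref{class} at a point $x\in F$. Outside the balls $D\rho=I$, so let $z\to x$ with $z\in B_i$. Then $i\to\infty$, and the range of $D\rho(z)-I$ lies in $\R u_i=L(y_i)$. We have $|z-x|\geq s_i/4$, hence $|y_i-x|\leq6|z-x|$. Since $F$ is aligned,
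$$\dist(z-x,L(y_i))\leq r_i+\dist(y_i-x,L(y_i))=o(|z-x|).$$
Thus $L(y_i)\to\R\ell$ when $z\to x$ along $\ell$, which gives \eqref{class}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $n\geq3$ and $E\subset\R^n$. The following assertions are equivalent:
\begin{itemize}
\item[$1)$] $E=E(\varphi)$ for some homeomorphism $\varphi$ between open subsets of $\R^n$ which preserves strictly differentiable sets at every point;
\item[$2)$] $E$ is a countable union of compact, totally disconnected, aligned sets;
\item[$3)$] for every $\varepsilon\in\,]0,1[$ there is an everywhere differentiable homeomorphism $\varphi$ of $\R^n$, with $\|D\varphi-I\|\leq\varepsilon$, which preserves strictly differentiable sets at every point and satisfies $E(\varphi)=E$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication $3)\Rightarrow1)$ is trivial, and $1)\Rightarrow2)$ is Theorem \ref{nec}.

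$2)\Rightarrow3)$: Write $E=\bigcup_{m\geq1}F_m$ as in $2)$, and put $\varepsilon_m=100^{-m}\varepsilon$. Then
$$\prod_{i>m}(1+\varepsilon_i)-1\leq\varepsilon_m/10\qquad(m\geq0).$$
Let $\varphi_0$ be the identity. Given $\varphi_{m-1}\in\G$, the set $\varphi_{m-1}(F_m)$ is compact and totally disconnected, and it is aligned by Lemma \ref{G}. Let $\rho_m$ be given by Lemma \ref{block} for this set and $\varepsilon_m$. Put $\varphi_m=\rho_m\circ\varphi_{m-1}\in\G$.

The maps $\varphi_m$ and their derivatives converge uniformly. So the limit $\varphi$ is differentiable everywhere, with $D\varphi=\lim D\varphi_m$ and $\|D\varphi-I\|\leq\varepsilon/10$. It is therefore a bi-Lipschitz homeomorphism of $\R^n$. By Lemma \ref{G}, it belongs to $\G$ and preserves strictly differentiable sets at every point.

Let $x\notin E$. Every $D\varphi_m$ is continuous at $x$, hence so is $D\varphi$. Thus $\varphi$ is strictly differentiable at $x$ and $\Sigma(x)=\{[D\varphi(x)]\}$. By Lemma \ref{sing}, $x\notin E(\varphi)$.

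Let $x\in E$, and let $m$ be the least index with $x\in F_m$. Then $D\varphi_{m-1}$ is continuous at $x$, and
$$D\varphi(z)\,D\varphi_{m-1}(z)^{-1}=Q(z)\,D\rho_m(\varphi_{m-1}(z)),\qquad\|Q(z)-I\|\leq\varepsilon_m/10.$$
At $z=x$, the right side is within $\varepsilon_m/10$ of $I$. By Lemma \ref{block}, $3)$, it is at distance at least $4\varepsilon_m/5$ from $I$ at some points $z_j\to x$. So a subsequence of $D\varphi(z_j)$ converges to an invertible map $B\neq D\varphi(x)$. By \eqref{class}, the difference $B-D\varphi(x)$ has rank one, so $B$ is not a multiple of $D\varphi(x)$. Hence $[B]\neq[D\varphi(x)]$. Since $[D\varphi(z)]\in\Sigma(z)$ for every $z$, fact (b) shows that both maps lie in $\Sigma(x)$. By Lemma \ref{sing}, $x\in E(\varphi)$.
\end{proof}

We end with the resulting bounds on the size of the exceptional set.

\begin{corollary}
Let $n\geq3$.
\begin{itemize}
\item[$1)$] If $\varphi$ preserves strictly differentiable sets at every point, then $E(\varphi)$ is covered by countably many Lipschitz curves and contains no arc. If $S\subset\Omega$ is relatively closed and epi-Lipschitzian at each of its points, the same is true of the set of points where $\varphi(S)$ is not epi-Lipschitzian.
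\item[$2)$] There is an everywhere differentiable bi-Lipschitz homeomorphism of $\R^n$ which preserves strictly differentiable sets at every point, and all $C^1$ submanifolds, but whose exceptional set is dense in $\R^n$ and contains almost every point of a line.
\end{itemize}
\end{corollary}

\begin{proof}
The covering in $1)$ follows from Theorem \ref{main} and Lemma \ref{rect}. By Baire's theorem, an arc is not a countable union of compact totally disconnected sets. The points where $\varphi(S)$ is not epi-Lipschitzian lie in $\varphi(E(\varphi))=E(\varphi^{-1})$, to which the same statements apply.

For $2)$, take countably many Cantor subsets of a line whose union has full measure in it, and add a countable dense subset of $\R^n$. Apply Theorem \ref{main} and Corollary \ref{groups}.
\end{proof}

\end{document}
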